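# Compressible Means Clusterable: Near-Optimal Structured Compression of ReLU Layers Using Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical compression methods shrink a ReLU layer by clustering the generators of its zonotopes. Their guarantees show that compact clusters give a small error, but not how that error compares with the best possible one. We prove converse theorems and derive data-free polynomial-time algorithms that compete with the optimum on every instance.

For a zonotope in any dimension, the least $L^2$ error attainable with $K$ neurons equals a $K$-clustering cost divided by $\sqrt K$, up to logarithmic factors and a constant factor in $K$. In Hausdorff distance, a $K$-median cost determines the optimum of simultaneous zonotope approximation within a factor $\tilde O(K\sqrt d)$, in the same sense. Moreover, $\tilde O(K^2d^2)$ efficiently chosen generators match the best $K$-generator approximation of a zonotope.

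For an arbitrary layer with $n$ neurons and any number of outputs, we compute $O(K\log^5 n/\eta)$ neurons whose error on Gaussian inputs is within a factor $1+\eta$ of the best pruning to $K$ neurons. Under a standard complexity assumption, no efficient method that only prunes has this guarantee.

## 1 Introduction

Structured compression replaces a trained layer by a narrower one. In the tropical description, each output of a ReLU layer is a difference of support functions of two zonotopes, so compression amounts to approximating zonotopes with fewer generators. TropNNC (Fotopoulos, Maragos and Misiakos, 2024) does this by clustering the neurons and replacing each cluster by a rank-one approximation of its sum.

Its analysis gives sufficient conditions for a small error, which leaves two questions. First, is clustering necessary? The authors suggest, with experimental support, that cluster compactness reflects the compressibility of the network itself. Second, can an efficient algorithm approach the best compression of a given layer, as the truncated SVD does for a linear one?

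**Contributions.**

- We characterize the best $K$-neuron $L^2$ error of every zonotope by a clustering cost, with no dependence on the dimension (Theorem 1).
- We prove a converse for simultaneous zonotope approximation in Hausdorff distance, with the optimal power of $K$ (Theorem 2). This gives a relative-error algorithm for zonotope order reduction (Theorem 4).
- For layers with signed weights and many outputs, we match the best pruning with polylogarithmic overhead in width. We also come within a factor $\tilde O(\sqrt K)$ of the best unrestricted layer (Theorem 5).
- We show that the first guarantee requires creating new neurons, and that the factor $\sqrt K$ is essentially optimal for methods that reuse the original hyperplanes (Propositions 6 and 7).

None of these results assumes separation, incoherence or weight decay. All proofs are in the appendix.

## 2 Related Work

Misiakos et al. (2022), Fotopoulos et al. (2024) and Vossos and Maragos (2026) bound the error of neuron merging by the spread of the chosen clusters. Wang et al. (2026) obtain width-independent compression for analytic activations in fixed input dimension. These are upper bounds, and they do not compare with the best narrow layer.

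The worst-case theory of zonotope approximation is well developed. In fixed dimension $d$, the optimal rate is $K^{-1/2-3/(2(d-1))}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). In any dimension, $O(d\varepsilon^{-2}\log(1/\varepsilon))$ generators give multiplicative accuracy $\varepsilon$ (Reis and Rothvoss, 2026). On a highly compressible instance, these results need a number of generators polynomial in the inverse of the optimal error. Ours depend on it only logarithmically.

Pruning with refitted output weights is a sparse regression problem. Its guarantees depend on conditioning (Natarajan, 1995) or on structure that permits preconditioning (Kelner et al., 2021), and the general problem is hard to approximate (Foster et al., 2015).

Several of our tools are borrowed:

- Randomly projected grids come from Datar et al. (2004).
- Fourier averaging over shifts and scales follows Beck and Chen (1987).
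- Our use of a random order follows Fakcharoenphol et al. (2004), and our ball growing follows Linial and Saks (1993).
- The sampling steps adapt Makovoz (1996) and Chen (2009), and the greedy estimate is due to Barron et al. (2008).

To our knowledge, the lower bounds for individual layers and the resulting relative-error guarantees are new.

## 3 Tropical Geometry of ReLU Layers

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $\sigma(t)=\max(t,0)$, and $C$ denotes absolute constants. A *layer of width $n$* is
$$v(x)=\sum_{i=1}^n c_i\,\sigma(a_i^Tx),\qquad a_i\in S^{d-1},\quad c_i\in\mathbb R^m .$$
A bias is stored as the last coordinate of $a_i$.

**Zonotopes.** Output $j$ has a positive zonotope $P_j=\sum_{c_{ji}>0}[0,c_{ji}a_i]$ and a negative zonotope $Q_j=\sum_{c_{ji}<0}[0,|c_{ji}|a_i]$. In terms of support functions, $v_j=h_{P_j}-h_{Q_j}$. We use the norms
$$\|f\|_\infty=\max_{|x|=1}|f(x)|,\qquad \|f\|^2=\mathbb E_{x\sim N(0,I_d)}|f(x)|^2 .$$
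The Hausdorff distance is $H(Z,Z')=\|h_Z-h_{Z'}\|_\infty$, and layers satisfy $\|v\|\le\sqrt d\,\|v\|_\infty$.

**Benchmarks.** We compare with four optimal errors.

- $E_K(v)$ is the infimum of $\|v-u\|$ over all layers $u$ of width $K$.
- $E_K^{\rm sub}(v)$ is the same infimum over *subnetworks*, which use $K$ of the original neurons with arbitrary output weights.
- $H_K(Z)$ is the infimum of $H(Z,Z')$ over zonotopes $Z'=\sum_{k\le K}[0,z_k]$.
- $S_K(v)$ is the infimum of $\sum_j\big(H(P_j,\tilde P_j)+H(Q_j,\tilde Q_j)\big)$ over layers of width $K$.

The last is the simultaneous zonotope approximation problem of Fotopoulos et al. They show that its objective controls the uniform error of a network with biases on any ball.

**Clustering cost.** Put $V=\sum_i\|c_i\|_1$ and
$$\mathrm{cl}_{K,p}=\min_{T=\{\pm t_1,\dots,\pm t_K\}\subset S^{d-1}}\ \sum_i\|c_i\|_1\operatorname{dist}(a_i,T)^p .$$
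For $p\in\{1,3/2\}$, local search approximates this minimum within a constant factor in polynomial time (Gupta and Tangwongsan, 2008).

**Gated layers.** Let $\chi_a(x)=\mathbf 1[a^Tx>0]$. A *gated unit* costs two neurons, because in $L^2$
$$\chi_a(x)\,w^Tx=\lim_{t\downarrow0}\frac{\sigma((a+tw)^Tx)-\sigma(a^Tx)}{t}.\tag{1}$$
A *gated layer* on a finite set $Y=-Y\subset S^{d-1}$ is
$$u(x)=W_0x+\sum_{a\in Y}\chi_a(x)W_ax,\qquad W_{-a}=-W_a .$$
The first term is odd and the sum is even. The *size* of $u$ is $\operatorname{rank}W_0+\sum_a\operatorname{rank}W_a$. Since $\sigma(t)=\frac12(t+\sigma(t)+\sigma(-t))$, a layer of width $K$ is a gated layer of size at most $3K$.

We associate with $u$ the functional
$$\mu(F)=\sum_{a\in Y}W_a\big(F(a)a+(I-aa^T)\nabla F(a)\big),\qquad F\in C^1(\mathbb R^d).$$
For an ordinary layer this is simply $\mu(F)=\frac12\sum_ic_i(F(a_i)+F(-a_i))$.

## 4 Converse Approximation Theorems

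In the next two theorems we assume that the clustering cost is positive, and write $L=\log(4V/\mathrm{cl}_{K,p})$.

**Theorem 1.** *Let $v=h_Z$ be the support function of a zonotope. Then*
$$\tfrac12E_{3K+2}(v)\ \le\ \frac{\mathrm{cl}_{K,3/2}}{\sqrt K}\ \le\ CL\log^{3/2}(2K)\,E_K(v).$$

The right inequality applies to every competing layer, whatever its directions, signs and weights. Thus a zonotope is compressible only to the extent that its generators cluster. For generators spread densely and uniformly over a sphere of fixed dimension, the theorem recovers the classical exponent $1/2+3/(2(d-1))$.

**Theorem 2.** *For every layer $v$, with any number of outputs,*
$$S_{4K}(v)\ \le\ \mathrm{cl}_{K,1}\ \le\ CL\log^3(2K)\,K\sqrt d\;S_K(v).$$

Neither power can be lowered. For many equal generators evenly spaced on a quarter circle, $\mathrm{cl}_{K,1}$ has order $V/K$, while summing consecutive generators gives error $O(V/K^2)$. For the cube $[0,1]^d$, the cost $\mathrm{cl}_{1,1}$ has order $d$, while $S_1\le\sqrt d$.

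The quantity $S_K$ ignores cancellation between positive and negative generators. To account for cancellation, we cluster at all scales at once.

**Soft grids.** Fix an integer $D\ge2$. Let $\beta$ be the convolution of $\mathbf 1_{[0,1]}$ with the symmetric triangular density on $[0,1/D]$. A *grid* consists of independent vectors $g_1,\dots,g_D\sim N(0,I_d)$ and shifts $U_1,\dots,U_D$ uniform on $[0,1]$. At side $r$, the cell $q\in\mathbb Z^D$ has membership function
$$\psi_q(z)=\prod_{j=1}^D\beta\big(g_j^Tz/r-U_j-q_j\big).$$
The cell *contains* $z$ if all these arguments lie in $[0,1+1/D]$. A pair $z,z'$ *collapses* if $\max_j|g_j^T(z-z')|<|z-z'|$. The following facts are immediate.

- **(G1)** $\sum_q\psi_q=1$, and $\psi_q$ vanishes near every point that its cell does not contain.
- **(G2)** Given the $g_j$, the expected number of cells containing a point is $(1+1/D)^D\le e$.
- **(G3)** A pair collapses with probability at most $0.7^D$. Points at distance greater than $2r$ share a cell only if they collapse.

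**Blocks.** Let $X\subseteq Y$ be symmetric sets of unit vectors with $|Y|\le N$. Take $D=O(\log N)$ with $N^2\,0.7^D\le0.01$. Order $X$ uniformly at random, and follow it by $Y\setminus X$ in uniformly random order.

Put $r_l=2^{\tau-l}$ for $l\ge0$, with $\tau$ uniform on $[0,1]$. Draw two independent grids. Level $l$ has side $r_l$, and uses the first grid if $l$ is even and the second if $l$ is odd.

Consider a cell of level $l\ge1$ that contains a point of $Y$, and let $f$ be its first such point. The *anchor* of the cell is the first point of $Y$ within distance $4r_l$ of $f$. Cells of level $0$ have anchor $0$, with $\chi_0=0$.

A *block* $b$ is a pair of cells, of levels $l$ and $l+1$, that contain a common point of $Y$ and have different anchors $p$ and $p'$. Let $\psi_b$ be the product of their membership functions. The gate $\gamma_b$ and the matrix $M_b(u)$ are defined by
$$\gamma_b=\chi_{p'}-\chi_p,\qquad M_b(u)\,x=\mu\big(z\mapsto\psi_b(z)\,z^Tx\big).$$
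We add one *linear block*, with gate $1$ and matrix $W_0$. Finally, put $u_b(x)=\gamma_b(x)M_b(u)x$.

For an ordinary layer, $M_b$ is a soft version of the cluster sum $\sum c_ia_i^T$ used by TropNNC.

**Theorem 3.** *Let $\mathcal G$ be the event, of probability at least $0.99$, that no pair in $Y$ collapses in either grid. Every gated layer $u$ on $Y$ satisfies $u=\sum_bu_b$ on $\mathcal G$, and*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_b\|u_b\|^2\Big]\le C\log^4N\,\|u\|^2,\qquad 
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_b\operatorname{rank}M_b(u)\Big]\le C\log N\cdot\operatorname{size}(u).$$

The blocks are therefore controlled by the function that the layer computes, even when its weights are huge and nearly cancel.

## 5 Compression Algorithms

Let $\eta\in(0,1]$ and $\delta>0$. Running times count arithmetic, elementary functions and singular value decompositions as exact operations.

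### 5.1 Single output

Let $Z=\sum_i[0,c_ia_i]$ with $c_i>0$, and assume $\delta\le V$.

> **Algorithm 1 (cluster, then sample).** Use $p=3/2$ for $L^2$ error and $p=1$ for Hausdorff distance. The sample size is $M$.
>
> 1. Find centers $T$ whose cost is within a constant factor of $\mathrm{cl}_{K,p}$. Let $t(i)$ be the center nearest to $a_i$.
> 2. *For $L^2$ error.* Put $e_i(x)=(\chi_{a_i}-\chi_{t(i)})(x)\,a_i^Tx$. Draw $i_1,\dots,i_M$ independently with probabilities $\pi_i\propto c_i|a_i-t(i)|^{3/2}$, or draw nothing if the cost is zero. Using (1), return
> $$\sum_{t\in T}\chi_t(x)\Big(\sum_{t(i)=t}c_ia_i\Big)^Tx+\frac1M\sum_{s=1}^M\frac{c_{i_s}}{\pi_{i_s}}e_{i_s}(x).$$
> 3. *For Hausdorff distance.* Put $\omega=\max(\text{cost},\delta)$. Group the generators by $t(i)$ and by the least $\rho\in\{\omega/V,2\omega/V,4\omega/V,\dots\}$ with $|a_i-t(i)|\le\rho$. From a group of radius $\rho_g$ and total weight $V_g$, draw $M_g=\lceil MV_g\rho_g/\omega\rceil$ generators independently, with probabilities proportional to $c_i$. Give each the length $V_g/M_g$.

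**Theorem 4.** *In polynomial time, with probability at least $0.9$, one can compute any of the following. Here $\tilde O$ hides powers of $\log(2KdV/(\eta\delta))$.*

*(a) A layer $\tilde v$ of width $O(K\eta^{-2}\log^3(2K)\log^2(4V/\delta))$ with $\|h_Z-\tilde v\|\le\eta E_K(h_Z)+\delta$.*

*(b) A zonotope $\tilde Z$, made of $\tilde O(K^2d^2/\eta^2)$ rescaled original generators, with $H(Z,\tilde Z)\le\eta H_K(Z)+\delta$.*

*(c) A zonotope $\tilde Z$ with $\tilde O(K^4)$ generators and $H(Z,\tilde Z)\le4H_K(Z)+\delta$.*

For a signed single-output network, apply (b) to its two zonotopes. Since $H_K(P)+H_K(Q)\le S_K$, the resulting objective is at most $\eta S_K+2\delta$. No Hausdorff distance is ever evaluated.

### 5.2 Multi-output

Put $\Sigma_b=\mathbb E[\gamma_b(x)^2xx^T]$, which is positive definite, and $A_b(u)=M_b(u)\Sigma_b^{1/2}$. Then $\|A_b(u)\|_F=\|u_b\|$.

An *atom on $X$* is a function $c\,\gamma(x)\,w^Tx$ of norm one, where $\gamma$ is $1$, $\chi_p$ or $\chi_{p'}-\chi_p$ with $p,p'\in X$. By (1), an atom costs at most four neurons.

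> **Algorithm 2 (SVD of cluster sums).**
>
> 1. Build the blocks for $X=Y=\{\pm a_i\}$, with $N=6n$.
> 2. Among all the matrices $A_b(v)$, keep the $R=\lceil CK\log n\rceil$ largest singular values. Call the truncated matrices $A_b'$, and put $v'(x)=\sum_b\gamma_b(x)A_b'\Sigma_b^{-1/2}x$.
> 3. Approximate $v-v'$ by $\lceil CK\log^5n/\eta\rceil$ atoms on $X$. At each step, add the atom most correlated with the residual and refit by least squares.
> 4. Add this approximation to $v'$, and convert the result to neurons by (1).

**Theorem 5.** *Let $v$ be any layer of width $n\ge2$, and let $K\le n$. Algorithm 2 returns a layer $\tilde v$ of width $O(K\log^5n/\eta)$ such that, with probability at least $0.9$,*
$$\|v-\tilde v\|\le\min\Big\{(1+\eta)E_K^{\rm sub}(v),\ C\sqrt K\log^{5/2}n\;E_K(v)\Big\}+\delta .$$
*Its expected running time is polynomial in $n,d,m,1/\eta$ and $\log(4/\theta)$, where $\theta$ is the least distance between distinct points of $X$.*

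**Connections to SVD.** The proof shows that, with high constant probability, the discarded singular values have Euclidean norm at most $C\log^2n$ times the error of any fixed layer of width $K$. They thus give a computable lower bound on the compression error, as in the Eckart–Young theorem.

**Covariances and biases.** Inputs $N(0,\Sigma)$ reduce to the standard case by a linear change of variables. Theorem 5 also holds for layers with biases when the input has the Student distribution with three degrees of freedom (Appendix A.5).

The next two results show the limits of Theorem 5.

**Proposition 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{\operatorname{polylog}N})$, and fix $\varepsilon\in(0,1)$. For some $g(n)=2^{\Omega(\log^{1-\varepsilon}n)}$, no randomized polynomial-time algorithm, given $v$ and $K$ with $E_K^{\rm sub}(v)=0$, finds a subnetwork of width $Kg(n)$ with error at most $1$.*

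**Proposition 7.** *Fix $\varepsilon>0$ and an integer $B\ge1$. For all large $K$ there is a single-output layer $v$, of width polynomial in $K$, with $E_K(v)\le K^{-1/2+\varepsilon}$. Every gated layer of size at most $K^B$ on its directions $\{\pm a_i\}$ has error at least $1/2$.*

## 6 Conclusion

For zonotopes, a good clustering of the generators is necessary for compression as well as sufficient. For general layers, cluster sums at all scales give an efficient counterpart of the truncated SVD. The main remaining question is whether the quadratic dependence on $K$ in Theorem 4(b) can be made nearly linear.

## A Appendix

**Limitations.** The results concern one layer, and the algorithms use more than $K$ neurons. The $L^2$ guarantees hold for the stated input distributions only. For signed layers, the Hausdorff benchmark is $S_K$, which can be much larger than the best uniform error. The conversion (1) can produce large weights. We report no experiments.

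### A.1 Two estimates

**Lemma A.1.** *For unit vectors $p,p'$, the gate $\gamma=\chi_p-\chi_{p'}$ satisfies*
$$\|\gamma\,w^Tx\|^2\le|p-p'|\,|w|^2,\qquad\|\gamma\,p^Tx\|^2\le3|p-p'|^3 .$$

*Proof.* Let $\vartheta\le\frac\pi2|p-p'|$ be the angle between $p$ and $p'$. Use polar coordinates in a plane containing both. The gate is nonzero on a double wedge of probability $\vartheta/\pi$. This event is independent of the orthogonal coordinates and of the planar radius $\varrho$, which has $\mathbb E\varrho^2=2$. On the wedge, $|p^Tx|\le\varrho\vartheta$. The two quantities are therefore at most $2\vartheta|w|^2/\pi$ and $2\vartheta^3/\pi$. ∎

The error in (1) is pointwise at most $|\chi_{a+tw}-\chi_a||w^Tx|$. By the lemma, its norm is at most $\sqrt{2t}\,|w|^{3/2}$, so the conversion to neurons can be done to any prescribed accuracy.

The next lemma underlies all our lower bounds. The function $\beta$ of Section 4 satisfies its hypotheses.

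**Lemma A.2.** *Let $J\le3D$, and let $\beta_1,\dots,\beta_J$ be compactly supported, piecewise quadratic $C^1$ functions with*
$$\int\beta_j^2\le1,\qquad\int(\beta_j')^2\le CD,\qquad\int(\beta_j'')^2\le CD^3 .$$
*Fix $\lambda_j\in(0,2]$. With independent standard Gaussian vectors $g_j$ and uniform shifts $U_j$, put $\psi_q(z)=\prod_j\beta_j(\lambda_jg_j^Tz/r-U_j-q_j)$. Then every gated layer $u$ satisfies*
$$\int_0^2r^2\ \mathbb E\sum_{q\in\mathbb Z^J}|\mu(\psi_q)|^2\,dr\le CD^3\|u\|^2 .$$

*Proof.* Let $G(s)=\mathbb E_g|\mu(z\mapsto e^{isg^Tz})|^2$, with $g\sim N(0,I_d)$. We first prove
$$\sup_{0\le s\le1}G(s)+\int_1^\infty s^{-4}G(s)\,ds\le C\|u\|^2 .\tag{2}$$

Suppose that $u$ is an ordinary layer, so that $\mu=\sum_ac_a\delta_a$ with $c_{-a}=c_a$. Put $T_k=|\sum_ac_a\otimes a^{\otimes k}|^2$, which vanishes for odd $k$. Then
$$G(s)=\sum_{a,a'}c_a^Tc_{a'}e^{-s^2|a-a'|^2/2}=e^{-s^2}\sum_k\frac{s^{2k}}{k!}T_k .$$
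The even part of $u$ has squared norm $\sum_k\hat\sigma_k^2T_k$, where $\hat\sigma_k$ are the normalized Hermite coefficients of $\sigma$. They satisfy $\hat\sigma_0^2=1/(2\pi)$ and $\hat\sigma_k^2=((k-3)!!)^2/(2\pi k!)$ for even $k\ge2$ (Daniely et al., 2016). Stirling's formula gives
$$\sum_k(1+k)^{-5/2}T_k\le C\|u\|^2 .$$

For $s\le1$, the coefficient of $T_k$ in $G(s)$ is at most $1/k!$. Its integral against $s^{-4}$ over $[1,\infty)$ is at most $1$ for $k=0$, and at most $\Gamma(k-\frac32)/(2\,k!)\le Ck^{-5/2}$ for $k\ge2$. This proves (2) for ordinary layers.

For a gated layer, write the gradient terms of $\mu$ in an orthonormal basis of $a^\perp$, using opposite bases at $a$ and $-a$. Replace the derivative in direction $e$ by $(F(a\cos t+e\sin t)-F(a))/t$. The resulting symmetric measures converge to $\mu$ on each smooth function, and their layers converge in $L^2$ to the even part of $u$. Fatou's lemma gives (2).

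Substituting $s=\lambda/r$ in (2), we obtain for every $\lambda\ge0$
$$\int_0^2r^2G(\lambda/r)\,dr\le C(1+\lambda^3)\|u\|^2 .\tag{3}$$

Summing over $q$ and averaging over $U$ amounts to integrating over all translations in $\mathbb R^J$. Plancherel's theorem, followed by averaging over the $g_j$, gives
$$\mathbb E\sum_q|\mu(\psi_q)|^2=\int G\Big(\frac{|(\lambda_j\xi_j)_j|}{r}\Big)\,d\nu(\xi),\qquad d\nu=\prod_j\frac{|\hat\beta_j(\xi_j)|^2}{2\pi}\,d\xi_j .$$
Each factor of $\nu$ has mass at most $1$, second moment at most $CD$, and fourth moment at most $CD^3$. Hence $\int|\xi|^4d\nu\le CD^4$, and so $\int|\xi|^3d\nu\le CD^3$. Now apply (3). ∎

### A.2 Proofs of Theorems 1 and 2

Let $v=h_Z$. Let $u$ be any single-output layer of width $K$, and let $T$ consist of its directions and their negatives. Choose $D=O(\log 2K)$ with $4K^2\,0.7^D\le1/4$, and put $\Gamma=768D$.

**Lemma A.3.** *Let $\emptyset\ne S\subseteq T$ and $0<\rho\le1$. Let $N_S$ be the number of points of $T$ within distance $\Gamma\rho$ of $S$, and let*
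$$I=\{i:\operatorname{dist}(a_i,T)>\rho,\ \operatorname{dist}(a_i,S)\le24\rho\}.$$
*Then $\sum_{i\in I}c_i\le CD^{3/2}\rho^{-3/2}\sqrt{N_S}\,\|v-u\|$.*

*Proof.* Let $\mu$ be the functional of $v-u$. Take two independent grids: a coarse one of side $\Gamma r$ with functions $\psi_q$, and a fine one of side $r$ with functions $\psi'_{q'}$. By two applications of Lemma A.2, we can fix $r\in[\rho/4,\rho/2]$ such that
$$\mathbb E\Big[\sum_q|\mu(\psi_q)|^2+\sum_{q,q'}|\mu(\psi_q\psi'_{q'})|^2\Big]\le CD^3\rho^{-3}\|v-u\|^2 .\tag{4}$$

Let $\mathcal C$ be the set of coarse cells containing a point of $S$. Let $\mathcal F$ be the set of pairs $(q,q')$, with $q\in\mathcal C$, whose cells contain a common point of $T$. Define
$$F=\sum_{q\in\mathcal C}\psi_q-\sum_{(q,q')\in\mathcal F}\psi_q\psi'_{q'} .$$
By (G1), $F$ is nonnegative and vanishes on $T$. Therefore $\mu(F)\ge\frac12\sum_{i\in I}c_iF(a_i)$.

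Fix $i\in I$, and take $t\in S$ within distance $24\rho$ of $a_i$. In each coordinate, cell membership changes only at two thresholds per period. So $a_i$ and $t$ lie in exactly the same coarse cells, except with probability at most $2D\cdot24\rho/(\Gamma r)\le1/4$. By (G3), $a_i$ shares a fine cell with a point of $T$ with probability at most $1/4$. Outside these two events $F(a_i)=1$. Thus $\mathbb E\mu(F)\ge\frac14\sum_{i\in I}c_i$.

A point of $T$ farther than $\Gamma\rho$ from $S$ lies in a cell of $\mathcal C$ only after a collapse. Hence (G2) and (G3) give
$$\mathbb E(|\mathcal C|+|\mathcal F|)\le e|S|+e^2N_S+4e^2K^2\,0.7^D\le CN_S .$$
The Cauchy–Schwarz inequality and (4) now bound $\mathbb E\mu(F)$ as required. ∎

Let $m(\rho)$ be the total weight of the generators in the shell $\rho<\operatorname{dist}(a_i,T)\le2\rho$. The cost of $T$ is at least $\mathrm{cl}_{K,p}$. Generators with $\operatorname{dist}(a_i,T)^p\le\mathrm{cl}_{K,p}/(2V)$ contribute at most $\mathrm{cl}_{K,p}/2$ to it, and the others lie in $O(L)$ dyadic shells. Therefore
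$$\mathrm{cl}_{K,p}\le CL\sup_{0<\rho\le1}\rho^p\,m(\rho).\tag{5}$$

*Proof (Theorem 1).* Lemma A.3 with $S=T$ gives $\rho^{3/2}m(\rho)\le CD^{3/2}\sqrt K\|v-u\|$. Together with (5), this proves the right inequality.

For the left inequality, run step 2 of Algorithm 1 with optimal centers. Its output is an unbiased estimate of $v$. Lemma A.1 gives $\|e_i\|^2\le3|a_i-t(i)|^3$, so
$$\mathbb E\|v-\tilde v\|^2\le3\,\mathrm{cost}^2/M .\tag{6}$$
Since $\chi_{-t}=1-\chi_t$ almost everywhere, the output consists of $M$ neurons, $K$ gated units and a linear function. It is thus a limit of layers of width $M+2K+2$. Take $M=K$. ∎

*Proof (Theorem 2).* For the left inequality, move each $a_i$ to its nearest optimal center. At each of the $2K$ centers use two neurons, one collecting the positive output weights and one the negative ones. Hausdorff distance is subadditive under Minkowski sums, so the objective is at most $\mathrm{cl}_{K,1}$.

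For the right inequality, consider $Z=\sum_j(P_j+Q_j)$, whose generators are $\|c_i\|_1a_i$. Subadditivity gives $H_K(Z)\le S_K(v)$. We may therefore replace $v$ by $h_Z$. Put $\epsilon=\|v-u\|_\infty$. By (5), it suffices to show
$$\rho\,m(\rho)\le CD^3K\sqrt d\,\epsilon .\tag{7}$$

Put $s=\Gamma\rho$ and $R=2s\log_2(4K)\le CD^2\rho$. If $R>1/4$, then $\rho^{-1/2}\le CD$, and (7) follows from Lemma A.3 with $S=T$. Assume from now on that $R\le1/4$.

*Partition of $T$.* We work in rounds, starting each round with all unassigned points available. Pick an available point $t$. Take the least $j\ge0$ for which $B(t,2s(j+1))$ contains at most twice as many available points as $B(t,2sj)$; then $j\le\log_2(2K)$. The available points of the smaller ball form a class. The other available points of the larger ball are postponed to the next round. Repeat until no point is available.

Each round assigns at least half of the remaining points, and its classes are more than $2s$ apart. Hence $\sum_SN_S\le2K\log_2(4K)$, where the sum runs over all classes. There are at most $2K$ classes, so
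$$\sum_S\sqrt{N_S}\le CK\sqrt D .\tag{8}$$

*Magnification of one class.* Fix a class $S$ with center $t$. The ball $B(t,R)$ contains every point within distance $2\rho$ of $S$. Put $A=R\,tt^T+(I-tt^T)$ and $\Phi(z)=Az/|Az|$. We claim that for unit vectors $a\in B(t,R)$ and $z$,
$$\tfrac16\min\{1,|a-z|/R\}\le|\Phi(a)-\Phi(z)|\le2|a-z|/R .\tag{9}$$
The upper bound holds because $A$ is a contraction and $|Aa|\ge R$.

For the lower bound, write $y=\Phi(a)$ and $y'=\Phi(z)$, and suppose $|y-y'|\le1/6$. Since $|Aa|\le\sqrt2R$ and $t^Ta\ge1-R^2/2$, we have $t^Ty\ge2/3$ and $t^Ty'\ge1/2$. The matrix $RA^{-1}$ maps $y$ and $y'$ to positive multiples of $a$ and $z$. These images have lengths at least $2/3$ and $1/2$, and inner product at least $1/3-R^2>0$. The same matrix multiplies areas by at most $R$. The angle between $a$ and $z$ is therefore acute, with sine at most $3R|y-y'|$. Hence $|a-z|\le5R|y-y'|$, which proves (9).

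The layer $v\circ A$ has directions $\Phi(a_i)$ and weights $c_i|Aa_i|\ge Rc_i$. Also $\|(v-u)\circ A\|\le\sqrt d\,\epsilon$. Apply Lemma A.3 to $v\circ A$, $u\circ A$ and $\Phi(S)$, at scale $\rho'=\rho/(6R)$.

By (9), its index set contains every generator of the shell whose nearest point of $T$ lies in $S$. Call their total weight $m_S$. Again by (9), at most $N_S$ points of $\Phi(T)$ lie within distance $\Gamma\rho'$ of $\Phi(S)$. Therefore
$$R\,m_S\le CD^{3/2}(R/\rho)^{3/2}\sqrt{N_Sd}\;\epsilon ,$$
and so $\rho\,m_S\le CD^{5/2}\sqrt{N_Sd}\,\epsilon$. Summing over the classes and using (8) gives (7). ∎

### A.3 Proof of Theorem 3

We work on $\mathcal G$. By (G3), the points of $Y$ in a cell of level $l$ are within distance $2r_l$ of each other.

*The identity.* Let $p_{l,q}$ denote the anchors. Summing over the cells that meet $Y$, put
$$u^{(l)}(x)=\sum_q\chi_{p_{l,q}}(x)\,\mu\big(z\mapsto\psi_{l,q}(z)z^Tx\big).$$
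Then $u^{(0)}=0$. By (G1), the difference $u^{(l+1)}-u^{(l)}$ is the sum of $u_b$ over the blocks of levels $(l,l+1)$.

Suppose that $4r_l$ is smaller than all distances in $Y$. Then a cell contains at most one point of $Y$, and this point is its anchor. The membership functions of the cells containing $a$ sum to $1$ near $a$, and to $0$ near the other points of $Y$. Hence $u^{(l)}=\sum_a\chi_aW_ax$. Adding the linear block gives $u=\sum_bu_b$.

*The rank bound.* The range of $M_b(u)$ lies in the sum of the ranges of $W_a$, over the points $a$ contained in both cells of $b$. It therefore suffices to show that each $a\in Y$ lies in $O(\log N)$ blocks on average.

Let $l\ge1$, and consider a cell of level $l$ or $l+1$ containing $a$. The ball that defines its anchor contains $B(a,r_l)$ and is contained in $B(a,8r_l)$. If these two balls have the same first point of $Y$, then all such anchors coincide, and no block of levels $(l,l+1)$ contains $a$.

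List $Y$ by distance from $a$. As a ball around $a$ grows, its first point changes only on reaching a point that precedes all earlier points of the list in the random order. Counting separately in $X$ and $Y\setminus X$, the expected number of such points is at most $2(1+\log N)$. Each change affects at most three values of $l$. The affected levels depend only on $\tau$ and the order. By (G2), each of them, and level $0$, contributes at most $e^2$ blocks on average.

*The energy bound.* The linear block is the odd part of $u$, so its norm is at most $\|u\|$. For a block of levels $(l,l+1)$, let $p_b$ be the anchor of the finer cell, and write
$$M_b(u)=m_bp_b^T+B_b,\qquad m_b=\mu(\psi_b).$$
Every point of $Y$ in the block is within distance $3r_l$ of $p_b$. For $l\ge1$, the two anchors are within distance $9r_l$. Lemma A.1 gives
$$\|u_b\|^2\le C\big(r_l^3|m_b|^2+r_l\|B_b\|_F^2\big).\tag{10}$$
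This also holds for $l=0$, because $r_0\ge1$.

For any nonnegative function $\Psi$ we have $\mathbb E_\tau\sum_l\Psi(r_l)=\frac1{\log2}\int_0^2\Psi(r)\frac{dr}r$. Lemma A.2 with $J=2D$ therefore bounds the expected sum of the first terms in (10) by $CD^3\|u\|^2$.

For the second terms, take a further independent Gaussian vector $g$ and a uniform shift $U$. Choose $1\le\kappa\le C\sqrt{\log N}$ so that the event
$$\mathcal A=\{|g^T(a-a')|\le\kappa|a-a'|\ \text{ for all }a,a'\in Y\}$$
has probability at least $11/12$. Since $\mathbb E_g|B_bg|^4\le3\|B_b\|_F^4$, the Cauchy–Schwarz inequality gives
$$\|B_b\|_F^2\le2\,\mathbb E_g\big[\mathbf 1_{\mathcal A}|B_bg|^2\big].$$

Let $\zeta$ be the centered quadratic B-spline. It is supported on $[-\frac32,\frac32]$ and satisfies $\sum_k\zeta(y-k)=1$ and $\sum_kk\,\zeta(y-k)=y$. With $\zeta_k(z)=\zeta(g^Tz/(\kappa r_l)-U-k)$, these identities give
$$B_bg=\kappa r_l\sum_{k\in\mathbb Z}\Big(k+U-\frac{g^Tp_b}{\kappa r_l}\Big)\mu(\psi_b\zeta_k).$$
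A term is nonzero only if the support of $\zeta_k$ contains a point of $Y$ in the block. On $\mathcal A$, its coefficient is then at most $9/2$ in absolute value, so there are at most ten such terms. Hence
$$r_l\|B_b\|_F^2\le C\kappa^2r_l^3\ \mathbb E_{g,U}\sum_k|\mu(\psi_b\zeta_k)|^2 .$$
Lemma A.2 with $J=2D+1$ bounds the expected sum of these terms by $C\kappa^2D^3\|u\|^2\le C\log^4N\,\|u\|^2$. ∎

### A.4 Proof of Theorem 4

If the cost found in step 1 exceeds $\delta$, then $L\le C\log(4V/\delta)$.

*(a)* By Theorem 1, the cost is at most
$$\max\big\{\delta,\ C\sqrt K\log^{3/2}(2K)\log(4V/\delta)\,E_K\big\}.$$
Take $M$ of the stated order, and apply (6) and Markov's inequality.

*(b)* Put $\Theta=CK\sqrt d\log^3(2K)\log(4V/\delta)$. Since $S_K(h_Z)\le H_K(Z)$, Theorem 2 gives $\omega\le\max\{\delta,\Theta H_K(Z)\}$. It suffices to reach error $\epsilon=\eta\omega/\Theta$.

There are $O(K\log(4V/\delta))$ groups, and $\sum_gV_g\rho_g\le3\omega$. So at most $3M+O(K\log(4V/\delta))$ generators are drawn.

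Fix a unit vector $x$. The estimate $h_{\tilde Z}(x)$ is unbiased, and a sample from group $g$ ranges over an interval of length at most $2V_g\rho_g/M_g$. The squares of these lengths sum to at most $12\omega^2/M$. By Hoeffding's inequality, the error at $x$ exceeds $\epsilon/2$ with probability at most $2\exp(-M\epsilon^2/(24\omega^2))$.

The function $h_Z-h_{\tilde Z}$ is $2V$-Lipschitz, and the sphere has an $\epsilon/(4V)$-net of size at most $(1+8V/\epsilon)^d$. By a union bound, $M=Cd(\Theta/\eta)^2\log(2+V/\epsilon)$ suffices.

*(c)* Let $G$ have columns $c_ia_i$. Solve the semidefinite program that minimizes $\operatorname{tr}\Delta$, over diagonal $\Delta$ and symmetric $W$, subject to
$$G^TWG\preceq\Delta,\qquad0\preceq W\preceq I,\qquad\operatorname{tr}(I-W)\le K .$$
We use the dual form of the $\pi/2$ theorem (Nesterov, 1998): every $Q\succeq0$ admits a diagonal $\Delta\succeq Q$ with $\operatorname{tr}\Delta\le\frac\pi2\max_{s\in\{\pm1\}^n}s^TQs$.

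Let $Z'$ have $K$ generators, and let $W$ be the projection onto the orthogonal complement of their span. Then $|WGs|\le2H(Z,Z')$ for all sign vectors $s$. The optimum of the program is therefore at most $2\pi H_K(Z)^2$.

For an optimal $W$, let $\Pi$ project onto the eigenvectors with eigenvalue below $1/2$. Then $\operatorname{rank}\Pi\le2K$ and $I-\Pi\preceq2W$. Hence $H(Z,\Pi Z)\le2\sqrt\pi\,H_K(Z)$. Also $H_K(\Pi Z)\le H_K(Z)$. Apply (b) to $\Pi Z$, in dimension at most $2K$, with $\eta=0.4$. ∎

### A.5 Proof of Theorem 5

Fix a competing layer $u$ of width $K$. Let $Y$ consist of $X$, the directions of $u$, and their negatives. Because $X$ comes first in the order, the blocks that contain a point of $X$, and their anchors, are exactly those built by the algorithm. On all other nonlinear blocks, $A_b(v)=0$.

Write $A(\cdot)$ for the block-diagonal matrix $\bigoplus_bA_b(\cdot)$. By Theorem 3 and Markov's inequality, with probability at least $0.95$ the event $\mathcal G$ holds and
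$$\operatorname{rank}A(u)\le R,\qquad\|A(v)-A(u)\|_F^2\le\Lambda\|v-u\|^2,\qquad\Lambda=C\log^4n .$$
The Eckart–Young theorem gives $\|A(v)-A'\|_F\le\|A(v)-A(u)\|_F$. So the block-diagonal matrix $A(u)-A'$ has rank at most $2R$ and Frobenius norm at most $2\sqrt\Lambda\|v-u\|$. Its singular values sum to at most
$$\alpha=\sqrt{8R\Lambda}\,\|v-u\| .$$
Taking the SVD of each block expresses $u-v'$ as a combination of atoms on $Y$, with nonnegative coefficients of sum at most $\alpha$.

*Unrestricted benchmark.* The triangle inequality gives $\|v-v'\|\le(1+\sqrt{8R\Lambda})\|v-u\|$, and step 3 does not increase the error. Choose $u$ with error sufficiently close to $E_K(v)$.

*Subnetwork benchmark.* Let $u$ be an optimal subnetwork, so that $Y=X$. Let $f_k$ be the residual after $k$ greedy steps, and put $\Delta_k=\|f_k\|^2-\|v-u\|^2$. Since $f_k$ is orthogonal to the chosen atoms,
$$\|f_k\|^2=\langle f_k,v-v'\rangle\le\langle f_k,u-v'\rangle+\tfrac12\|f_k\|^2+\tfrac12\|v-u\|^2 .$$
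While $\Delta_k>0$, some atom therefore has correlation at least $\Delta_k/(2\alpha)$ with $f_k$, and $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(4\alpha^2)$. It follows that $\Delta_k\le4\alpha^2/k$. For $k\ge16R\Lambda/\eta$, we get $\|f_k\|\le(1+\eta)\|v-u\|$.

Both conclusions hold together with probability at least $0.9$. The output has at most $4(R+k)$ neurons.

*Running time.* Only the $O(\log(4/\theta))$ levels with $4r_l\ge\theta$ are needed. By (G2), each has $O(n)$ blocks on average. All inner products reduce to the matrices $\mathbb E[\chi_p\chi_{p'}xx^T]$, which are given by elementary planar integrals. For each of the $O(n^2)$ gates, the best atom comes from a top singular pair of $\mathbb E[\gamma f_kx^T]\,\mathbb E[\gamma^2xx^T]^{-1/2}$. ∎

*Layers with biases.* Write $x=(y,s)$ with $s\in\mathbb R$. Under the Gaussian measure weighted by $s^2$, the vector $y/s$ has the isotropic Student distribution with three degrees of freedom. Thus $f\mapsto|s|f(y/s)$ is an isometry from its $L^2$ space into the even Gaussian functions.

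This map sends a neuron with extended weight vector $a$ to $\frac12|a^Tx|+\frac12\operatorname{sgn}(s)\,a^Tx$, a gated layer of size at most four. Add $\pm(0,\dots,0,1)$ to $X$. The proof above then applies unchanged, since $|Y|\le4n+2\le N$. Finally, take the even part of the output and set $s=1$. This at most doubles the width and does not increase the error.

### A.6 Proofs of Propositions 6 and 7

*Proof (Proposition 6).* Foster et al. (2015, Theorem 2 and Proposition 6) prove the following under the stated assumption. Suppose we are given a Boolean matrix with columns $b_1,\dots,b_p$, and the promise that the all-ones vector is a combination of $k$ columns. For some $g(p)=2^{\Omega(\log^{1-\varepsilon}p)}$, no efficient algorithm finds a combination of $kg(p)$ columns within distance $1$ of that vector.

Find any solution of $\sum_jy_jb_j=\mathbf 1$, and form the layer
$$v(x)=\sum_jy_j\big(\sigma(b_j^Tx)-\sigma(-b_j^Tx)\big)=\mathbf 1^Tx .$$
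It has width $2p$, and $E^{\rm sub}_{2k}(v)=0$. The odd part of a subnetwork of width $K'$ is $w^Tx$, where $w$ is a combination of at most $K'$ columns. The error of that subnetwork is at least $|w-\mathbf 1|$. An algorithm as in the proposition would therefore solve the hard problem. ∎

*Proof (Proposition 7).* Let $h_k$ be the normalized Hermite polynomials, and let $\phi(x)=h_2(x_1)$. For $0\le\kappa\le1$ and a standard Gaussian variable $g$,
$$F_\kappa(x_1):=\mathbb E_g\,\sigma\big(\kappa x_1+\sqrt{1-\kappa^2}\,g\big)=\sum_k\hat\sigma_k\kappa^kh_k(x_1).$$
Fix an integer $J\ge2$ with $1/(J+1)<\min(\varepsilon,1)$. By solving a Vandermonde system, choose $\lambda_0,\dots,\lambda_J$ with $\sum_j\lambda_jj^k=\mathbf 1[k=2]/\hat\sigma_2$ for $0\le k\le J$.

In $\kappa^{-2}\sum_j\lambda_jF_{j\kappa}$, replace each expectation by an average of $M$ neurons, using a new input coordinate for $g$ in every neuron. For $J\kappa\le1$, this gives a layer $w_{\kappa,M}$ of width $(J+1)M$ with
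$$\|w_{\kappa,M}-\phi\|\le C_J\big(\kappa^{J-1}+\kappa^{-2}M^{-1/2}\big).$$

Let $v=w_{\kappa,M}$ with $\kappa=K^{-B}$ and $M=K^{4B+2}$. Then $\|v-\phi\|=O(1/K)$. The choice $M=\lfloor K/(J+1)\rfloor$, $\kappa=M^{-1/(2J+2)}$ gives a layer of width at most $K$ within $O(K^{-1/2+1/(J+1)})$ of $\phi$. This proves the bound on $E_K(v)$.

Every direction $a$ of $v$ has first coordinate $a_1$ with $|a_1|\le JK^{-B}$. Differentiating $\langle\sigma(z^Tx),\phi\rangle=\hat\sigma_2z_1^2/|z|$ at $z=\pm a$ gives
$$|\langle\chi_{\pm a}w^Tx,\phi\rangle|\le3JK^{-B}|w| .$$
For large $K$, distinct points of $\{\pm a_i\}$ are at angle at least $\pi/3$. Every block gate is then nonzero with probability at least $1/3$, so $|w|\le C\|\gamma_bw^Tx\|$. The linear block is orthogonal to $\phi$.

Let $u$ be a gated layer of size at most $K^B$ on these directions. Fix an outcome in $\mathcal G$ for which both bounds of Theorem 3 hold up to constant factors. There are then $O(K^B\log K)$ nonzero blocks, and the Cauchy–Schwarz inequality gives
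$$|\langle u,\phi\rangle|\le CJK^{-B}\sum_b\|u_b\|=O\big(K^{-B/2}\log^{5/2}K\big)\|u\| .$$
Hence $\|u-\phi\|\ge1-o(1)$, and $\|u-v\|\ge1/2$ for large $K$. ∎
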